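# Worst-case limits on the coupling strength of mirrored oscillator memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MONACO memory of Heger and Krischer relies on weak coupling and on frequencies taken from a Golomb ruler. They ask how large the coupling strength $\epsilon$ may be. We study this question for the unaveraged phase equations with $N$ pixels, $M\ge2$ patterns and frequencies up to $\Omega_{\max}$. We require that a stored pattern stay correctly readable at all times, for all orthogonal pattern sets and all initial phases that represent it. No choice of frequencies meets this requirement once $\epsilon$ exceeds a constant times $\Omega_{\max}/N^2$. If $M$ is a power of two dividing $N$ and $\log^{11}N\le M\le N^{1/5}$, we determine the threshold of first failure up to logarithmic factors for two designs. It is $\Omega_{\max}/(M^2N^2)$ for every Golomb ruler of length $O(N^2)$. For randomly displaced equidistant frequencies it is, with high probability, the larger value $\Omega_{\max}/(MN^2)$. For couplings a logarithmic factor below these values, the recognition criterion of Heger and Krischer holds for the unaveraged equations, provided the input satisfies it with a margin and no pixel starts near its exactly wrong value.

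## I. Introduction

Oscillators of different frequencies can share one wire, because each responds mainly to the part of the common signal near its own frequency. Hoppensteadt and Izhikevich [1] used this to design an autoassociative memory, a device that restores one of $M$ stored $N$-pixel patterns from a damaged copy. Their network replaces pairwise connections by a temporal modulation of one global coupling. It was realized with electronic circuits [2] and extended to one modulation per oscillator [3].

Heger and Krischer [4] let two mirrored networks generate each other's modulation. The averaged equations of their MONACO architecture have isolated attractors and admit a criterion for guaranteed recognition. Implementation and experiments are treated in [5], and [6] surveys recent oscillator memories.

The modulation mixes the oscillator signals and creates many unwanted frequencies. In the designs with a global modulation, these are kept away from the oscillator frequencies by a Golomb ruler, a set of integers with distinct differences. This remedy goes back to radio engineering [7]. The unwanted terms are then dropped by averaging, which leaves two questions:

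- Averaging describes the limit $\epsilon\to0$ at fixed $N$, while recognition takes a time of order $1/\epsilon$. How large may $\epsilon$ be? This is the first open question listed in [4].
- A Golomb ruler excludes unwanted exact resonances. Is it also the best choice at finite coupling?

We know of no earlier proved bound on $\epsilon$ for this architecture with explicit dependence on $N$ and $M$. Here we treat both questions in the worst case over patterns and phases, which is the sense in which [4] guarantees recognition. For fixed $M\ge2$, the best achievable coupling is $\Omega_{\max}/N^2$ up to logarithmic factors. For the growing values of $M$ given in the abstract, random frequencies tolerate a coupling about $M$ times stronger than any ruler of length $O(N^2)$.

Section II states the results. Section III bounds the terms that averaging drops, and Sec. IV derives guaranteed recognition from these bounds. Section V constructs solutions that fail. Section VI compares the designs, and Sec. VII lists open questions. The longer estimates are in the appendices.

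## II. The architecture and its coupling limit

The MONACO equations [4] for the networks $s=1,2$, with $s'=3-s$, are

$$
\dot\vartheta_i^{[s]}=\Omega_i+\frac{\epsilon}{N}\cos\vartheta_i^{[s]}\sum_{j,k,l=1}^N S_{kl}\,\sin\vartheta_j^{[s]}\sin\vartheta_k^{[s']}\sin\vartheta_l^{[s']},
\qquad S_{kl}=\sum_{m=1}^M\xi_k^m\xi_l^m. \tag{1}
$$

The memorized patterns are $\xi^m\in\{\pm1\}^N$, and $0<\Omega_i\le\Omega_{\max}$. Pixel $i$ is read as the sign of $\cos\Delta\vartheta_i$, where $\Delta\vartheta_i=\vartheta_i^{[1]}-\vartheta_i^{[2]}$. A solution *starts at* a pattern $\xi$ if $\cos\Delta\vartheta_i(0)=\xi_i$ for all $i$. The phases of the first network are then still arbitrary.

For given frequencies and $M$, call $\epsilon>0$ *unsafe* if there are $M$ pairwise orthogonal patterns and a solution that starts at one of them and later shows a wrong pixel. Let $\epsilon_{\max}$ be the infimum of the unsafe values. Its natural unit is

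$$\delta=\Omega_{\max}/N^2 .$$

We compare two designs. The *Golomb frequencies*, used in the simulations of [4], are

$$
\Omega_j=\tfrac15\Omega_{\max}\,(2+3G_j/G_N),\qquad 0=G_1<\dots<G_N\le LN^2, \tag{2}
$$

where the integers $G_j$ have distinct positive differences and $L$ is fixed. Such rulers exist for a suitable $L$ [8]. The *random frequencies* are

$$
\Omega_j=\Omega_{\max}\,\frac{N+j-U_j}{2N},\qquad U_j\ \text{independent and uniform on }[0,\tfrac12]. \tag{3}
$$

The *multiplicity* $r$ of a frequency set is the largest number of values $\Omega_k\pm\Omega_l$, $k\ne l$, counted with repetition, in one interval of length $\delta$. It is bounded for (2). With high probability it is $O(\log N)$ for (3), as Appendix B shows.

Throughout, $N$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line and, for Golomb frequencies, may depend on $L$.

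For a memorized pattern $\xi$, define the pixel errors and the overlap parameter

$$
u_i=\sqrt{\tfrac12(1-\xi_i\cos\Delta\vartheta_i)},\qquad
\Sigma_{\max}=\max_{m'}\sum_{m\ne m'}|\langle\xi^m,\xi^{m'}\rangle| .
$$

Pixel $i$ is read correctly when $u_i<1/\sqrt2$.

**Theorem 1.** *For each $\kappa\in(0,\frac12]$ there is $c>0$ with the following property. Let $M\le N^{1/5}$ and take either*

1. *Golomb frequencies and $0<\epsilon\le c\,\delta/(M^2\log^2N)$, or*
2. *random frequencies, outside an event of probability at most $1/N$, and $0<\epsilon\le c\,\delta/(M\log^2N)$.*

*For any $M$ patterns and any one $\xi$ among them, every solution of (1) with*

$$
2M\sum_iu_i(0)^2+\Sigma_{\max}+\frac M2\le(1-\kappa)N,\qquad \max_i u_i(0)^2\le1-\kappa \tag{4}
$$

*satisfies $u_i(t)\le e^{-\kappa^2\epsilon t/2}u_i(0)+\kappa$ for all $i$ and all $t\ge0$. In particular, all pixels are correct for $t\ge4/(\kappa^2\epsilon)$.*

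The exceptional event does not depend on $\epsilon$, the patterns or the phases. The first condition in (4) is the recognition criterion of [4] with a margin. The second keeps each pixel away from its exactly wrong value, where the averaged velocity vanishes.

**Theorem 2.** *For any frequencies, any $M\ge2$ pairwise orthogonal patterns and any $\epsilon\ge C\delta$, some solution starts at a nonconstant memorized pattern and later shows the same value in every pixel. Hence $\epsilon_{\max}\le C\delta$ whenever such patterns exist.*

**Theorem 3.** *Let $M\le N^{1/5}$ be a power of two dividing $N$.*

1. *For Golomb frequencies and $M\ge\log^3N$, we have $\epsilon_{\max}\le C\delta\log N/M^2$.*
2. *For any frequencies of multiplicity $r$ and $M\ge r^6\log^4N$, we have $\epsilon_{\max}\le Cr\delta/M$.*

For such $M$ with $M\ge\log^{11}N$, Theorems 1 and 3 give

$$
\boxed{\ \frac{c}{M^2\log^2N}\le\frac{\epsilon_{\max}}{\delta}\le\frac{C\log N}{M^2}\ }\qquad\text{(Golomb frequencies),}
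$$

$$
\boxed{\ \frac{c}{M\log^2N}\le\frac{\epsilon_{\max}}{\delta}\le\frac{C\log N}{M}\ }\qquad\text{(random frequencies, with high probability).}
$$

From now on we rescale time so that $\delta=1$, that is, $\Omega_{\max}=N^2$.

## III. Analysis of the dynamics

### A. Expansion of the evolution equations

Label the oscillators by $a=(i,s)$. Put $\theta_a=\vartheta_i^{[s]}-\Omega_it$ and $z_a=e^{\mathrm i\theta_a}$. Writing (1) in exponentials gives

$$
\dot\theta_a=\sum_\tau c_\tau e^{\mathrm i\nu_\tau t}Z_\tau(t),\qquad
|c_\tau|=\frac{\epsilon|S_{kl}|}{16N},\qquad
\nu_\tau=\pm\Omega_i\pm\Omega_j\pm\Omega_k\pm\Omega_l. \tag{5}
$$

A *term* $\tau$ of oscillator $a$ is a choice of $j,k,l$ and four signs. The function $Z_\tau$ is a product of four of the $z$'s or their conjugates.

Two of the four entries *cancel* if they have the same index and opposite signs. A term is *slow* if its entries cancel in two pairs. The slow terms of $a$ add up to the averaged velocity computed in [4],

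$$
b_{(i,1)}=-b_{(i,2)}=-\frac{\epsilon}{2N}\sin\Delta\vartheta_i\Big(\sum_jS_{ij}\cos\Delta\vartheta_j-\frac M2\cos\Delta\vartheta_i\Big). \tag{6}
$$

### B. Averaging without a nonresonance condition

For a time span $T$, set

$$
w(\nu)=\min(T,2/|\nu|),\qquad \Gamma=\sup_{a,\ \omega\in\mathbb R}\ \sum_\tau|c_\tau|\,w(\nu_\tau+\omega).
$$

If $Z_\tau$ were constant, the term $\tau$ would move $\theta_a$ by at most $|c_\tau|w(\nu_\tau)$ within time $T$. The next lemma gives bounds of this kind along the true solution. It is proved in Appendix A.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\le1$ and $M,T\le N$, and let $J$ be an interval of length at most $T$ starting at $t_0$. Assume one of two conditions:*

*(a) $\Gamma\log N\le c_0$.*

*(b) The nonslow terms of each oscillator split into classes $\mathcal L_a$ and $\mathcal P_a$ such that*

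$$
|b_a|\le b\ \text{on }J,\qquad \sum_{\mathcal L_a}\frac{|c_\tau|}{|\nu_\tau|}\le\beta,\qquad
\gamma_a(\omega):=\sum_{\mathcal P_a}|c_\tau|w(\nu_\tau+\omega)\le\gamma\ \ \text{for all }\omega,
$$

*and $(Tb+\gamma+N\beta+\Gamma\beta)\log N\le c_0$.*

*Then there are $p_n\ge0$ with $\sum_{n\in\mathbb Z}p_n\le16$ such that, for all terms and all $t\in J$,*

$$
\Big|\int_{t_0}^te^{\mathrm i\nu_\tau t'}Z_\tau\,dt'\Big|\le\min\Big\{\sum_np_n\,w\big(\nu_\tau+\tfrac{\pi n}T\big),\ \ C(1+\Gamma)\,w(\nu_\tau)\Big\}. \tag{7}
$$

### C. Size of the neglected terms

**Lemma 2.** *Fix $K\ge1$ and put $T=KM\log N$. Take $M$, the frequencies and $\epsilon$ as in Theorem 1, with $c$ small in terms of $K$. Suppose that $\Sigma_{\max}\le N$ and that all $|b_a|\le\epsilon$ on an interval $J$ of length at most $T$ starting at $t_0$. Then the errors*

$$E_a=\sup_{t\in J}\Big|\theta_a(t)-\theta_a(t_0)-\int_{t_0}^tb_a\,dt'\Big|$$

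*satisfy, with $C$ independent of $K$,*

$$
\max_aE_a\le \frac{C\epsilon T}{K},\qquad |E|_2\le\frac{C\epsilon T}{K}\sqrt{\frac NM}. \tag{8}
$$

Here $|\cdot|_2$ is the Euclidean norm.

*Proof.* Gershgorin's theorem for the Gram matrix of the patterns gives $\|S\|\le2N$. Hence $\sum S_{kl}^2\le\|S\|\operatorname{tr}S\le2MN^2$.

Call a family of terms *spread at width $\sigma$* if every interval $I$ of length $\sigma$ has two properties:

- Each oscillator has at most $CN\sigma$ terms of the family with $\nu_\tau\in I$.
- The sum of $S_{kl}^2$ over these terms and over all oscillators is at most $CMN^2\sigma$.

Let $g_a(I)$ be the sum of $|c_\tau|$ over these terms of $a$. The bound $|S_{kl}|\le M$ and the Cauchy–Schwarz inequality give

$$
\max_ag_a(I)\le C\epsilon M\sigma,\qquad |g(I)|_2\le C\epsilon\sqrt{MN}\,\sigma. \tag{9}
$$

*Golomb frequencies.* If two entries do not cancel, only $O(1)$ choices of their indices place their signed sum in a given unit interval. We use this to show that the nonslow terms are spread at width 1.

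For the first property, fix $i$. If the entries $k,l$ do not cancel, each $j$ leaves $O(1)$ pairs $(k,l)$. If they cancel, there are $N$ choices of $k$ and $O(1)$ choices of $j$.

For the second property, each $(k,l)$ leaves $O(1)$ noncancelling pairs $(i,j)$, which contributes $CMN^2$. If $i,j$ cancel, then $k,l$ do not, and these $O(N)$ terms contribute at most $CNM^2$.

Each oscillator has $O(N)$ slow terms, so $\Gamma\le C\epsilon M(T+\log N)$. Thus $\Gamma\log N\le CKc$, and Lemma 1(a) applies. A nonslow term with two signs of each kind has $|\nu_\tau|\ge3/(5L)$ by the ruler property. Every other nonslow term has $|\nu_\tau|\ge N^2/5$. We use the second bound in (7) and sum (9) over unit intervals with weight $C/|\nu|$. This adds a factor $C\log N$ and proves (8).

*Random frequencies.* Appendix B shows that two statements hold with probability at least $1-1/N$:

- (R1) A unit interval contains at most $r_0=C\log N$ of the numbers $\Omega_k\pm\Omega_l$ and $2\Omega_k\pm\Omega_l$, $k\ne l$.
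- (R2) The terms with four distinct indices are spread at width $1/T$, simultaneously for all pattern sets with $\|S\|\le2N$.

Let $\mathcal L_a$ consist of the nonslow terms in which two of the entries $j,k,l$ cancel. Their frequencies are $\pm\Omega_i\pm\Omega_q$, with $O(N)$ terms for each $q$. Since $|\Omega_i-\Omega_q|\ge N|i-q|/4$ and $\Omega_i+\Omega_q\ge N^2$, we can take $\beta=C\epsilon M\log N/N$.

Let $\mathcal P_a$ contain the other nonslow terms. If such a term has a repeated index, its frequency is a multiple of $\Omega_i$ plus $\pm\Omega_q\pm\Omega_{q'}$, $\pm2\Omega_q\pm\Omega_{q'}$ or $\pm3\Omega_q$, with $q\ne q'$. By (R1), these terms contribute at most $C\epsilon Mr_0T/N\le\epsilon$ to $\gamma_a(\omega)$. For the terms with distinct indices, we sum (9) over intervals of length $1/T$. The maxima of $w(\cdot+\omega)$ on these intervals add up to at most $CT\log N$. Hence, for all $\omega$,

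$$
\max_a\gamma_a(\omega)\le C\epsilon M\log N,\qquad |\gamma(\omega)|_2\le C\epsilon\sqrt{MN}\log N .
$$

Adding the slow terms and $\mathcal L_a$ gives $\Gamma\le C\epsilon MT\le CM$. The expression in Lemma 1(b) is therefore at most $C\epsilon T\log N\le CKc$, and the lemma applies. By (7),

$$E_a\le C(1+\Gamma)\beta+\sum_np_n\gamma_a(\pi n/T).$$

The first summand is at most $\epsilon$. The triangle inequality in both norms now gives (8). ∎

## IV. Guaranteed recognition

We prove Theorem 1 by showing that the confinement argument of [4] survives the errors (8).

Let $\psi_i=\Delta\vartheta_i$ if $\xi_i=1$, and $\psi_i=\Delta\vartheta_i-\pi$ otherwise. Then $u_i=|\sin(\psi_i/2)|$. By (6), the slow part of $\dot\psi_i$ is $-\epsilon h_i\sin\psi_i$, where

$$h_i=\frac{\xi_i}{N}\Big(\sum_jS_{ij}\cos\Delta\vartheta_j-\frac M2\cos\Delta\vartheta_i\Big).$$

Inserting $\cos\Delta\vartheta_j=\xi_j(1-2u_j^2)$ gives

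$$N|h_i-1|\le Q:=2M|u|_2^2+\Sigma_{\max}+M/2 .$$

As long as $Q\le(1-\kappa/2)N$, we have $\kappa/2\le h_i\le2$ and $|b_a|\le\epsilon$. Lemma 2 then applies on each window $[nT,(n+1)T]$, or on its initial part.

On such a window, let $\tilde\psi_i$ solve $\dot{\tilde\psi}_i=-\epsilon h_i(t)\sin\tilde\psi_i$ with $\tilde\psi_i(nT)=\psi_i(nT)$, where $h_i(t)$ is evaluated on the true solution. Put $E_i'=E_{(i,1)}+E_{(i,2)}$. Gronwall's inequality gives $|\psi_i-\tilde\psi_i|\le e^{2\epsilon T}E_i'\le2E'_i$. The error $\tilde u_i=|\sin(\tilde\psi_i/2)|$ obeys $\dot{\tilde u}_i=-\epsilon h_i\tilde u_i(1-\tilde u_i^2)$. If $u_i(nT)^2\le1-\kappa$, it follows that

$$u_i(t)\le e^{-\kappa^2\epsilon(t-nT)/2}\,u_i(nT)+E_i' .$$

Put $\lambda=e^{-\kappa^2\epsilon T/2}$ and $\eta=\kappa/20$. Since $1-\lambda\ge\kappa^2\epsilon T/4$, (8) allows us to choose $K$ so large that on every window

$$\max_iE_i'\le\eta(1-\lambda),\qquad |E'|_2\le\eta(1-\lambda)\sqrt{N/M}.$$

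Induction yields $u_i(nT)\le\lambda^nu_i(0)+\eta(1-\lambda^n)\le\sqrt{1-\kappa}$. The same induction works in the Euclidean norm. Including intermediate times, we obtain

$$
u_i(t)\le e^{-\kappa^2\epsilon t/2}u_i(0)+2\eta,\qquad |u(t)|_2\le|u(0)|_2+2\eta\sqrt{N/M}.
$$

Because $|u(0)|_2^2\le N/(2M)$, the second bound gives $Q(t)\le Q(0)+6\eta N<(1-\kappa/2)N$. So $Q$ never reaches $(1-\kappa/2)N$, and the first bound holds for all times. This proves Theorem 1. ∎

## V. Failure at stronger coupling

### A. A single pulse erases the pattern

We prove Theorem 2. One of the orthogonal patterns, say $\xi$, is nonconstant. Let $N_\pm$ count its entries $\pm1$. Shifting the second network by $\pi$ preserves (1) and inverts the readout, and $S$ is unchanged under $\xi\to-\xi$. We may therefore assume $N_+\ge N/2$.

First set all $\Omega_i$ to zero, and consider the states

$$
(\vartheta_i^{[1]},\vartheta_i^{[2]})=\begin{cases}(\pi/2,\ \pi/2),&\xi_i=1,\\ (\varphi,\ \pi-\varphi),&\xi_i=-1.\end{cases}
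$$

Both networks emit the same signals, so this family is invariant. The value $\varphi=0$ represents $\xi$. The sum over $k,l$ in (1) is a sum of squares, one for each pattern. Keeping only the square that belongs to $\xi$ gives, for $0\le\varphi\le\pi/3$,

$$
\dot\varphi\ge\frac\epsilon N\cos\varphi\,(N_++N_-\sin\varphi)(N_+-N_-\sin\varphi)^2\ge\frac{\epsilon N^2}{8}\cos\varphi\,(1-\sin\varphi)^2 .
$$

Hence $\varphi$ reaches $\pi/3$ at a time $t_*\le C/(\epsilon N^2)$. At that time every $\Delta\vartheta_i$ equals $0$ or $-\pi/3$.

Now restore the frequencies. Since $\|S\|=N$, the coupling term in (1) has Lipschitz constant at most $4\epsilon N^2$ in the maximum norm. Each phase at time $t_*$ therefore changes by at most $N^2t_*e^{4\epsilon N^2t_*}\le C/\epsilon$. For $\epsilon$ above an absolute constant this is less than $\pi/12$, and every pixel reads $+1$. ∎

### B. Patterns that concentrate the crosstalk

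For Theorem 3 we choose patterns that give the maximal weight $M$ to many nearly resonant terms of one pixel. The next lemma, proved in Appendix C, shows that this can be done while all other terms remain harmless.

**Lemma 3.** *Let $M$ be a power of two dividing $N$, with $\max(2,r)\le M\le N^{1/5}$. There exist*

- *a pixel $i_0$;*
- *an even number $n_0\ge cN/r$ of disjoint triples $(j,k,l)$ of other pixels, with detunings $\nu=\Omega_k+\Omega_l-\Omega_j-\Omega_{i_0}\in[-16,16]$;*
- *a partition of the pixels into $M$ equal blocks in which $k$ and $l$ of each triple share a block,*

*with the following property. Suppose $|S_{kl}|=M$ within blocks and $S_{kl}=0$ otherwise. Let $T\le1$ and $\rho=\epsilon r\log N$. Call a term of pixel $i_0$ planted if it has the indices $(j,k,l)$ or $(j,l,k)$ of a triple and the signs of $\nu$ or of $-\nu$. Then:*

*(a) $\Gamma\le C\rho+C\epsilon M\sqrt{rT}$.*

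*(b) The sum of $|c_\tau|w(\nu_\tau)$ over the nonslow terms of all oscillators is at most $CN\rho$.*

*(c) The same sum over the terms of pixel $i_0$ that are neither slow nor planted is at most $C\rho$.*

*For Golomb frequencies, the detunings can be taken equal and nonzero.*

Set $\xi_j=-1$ for the index $j$ of half of the triples, and $\xi_q=1$ for every other pixel. Let $H$ be an $M\times M$ Hadamard matrix whose first row consists of ones. Define $\xi_q^m=\xi_qH_{m,\mathrm{block}(q)}$. These patterns are orthogonal, and $\xi^1=\xi$. Moreover, $S_{kl}=M\xi_k\xi_l$ within blocks and $S_{kl}=0$ otherwise.

We start at $\xi$. Both phases of pixel $i_0$ start at $3\pi/4$. All other phases start at $0$, except that $\vartheta_q^{[2]}(0)=\pi$ where $\xi_q=-1$.

Write $\theta_s=\theta_{(i_0,s)}$. Collecting the planted terms gives

$$
\dot\theta_s=\operatorname{Im}\big(A_s(t)e^{-\mathrm i\theta_s}\big)+\dot f_s,\qquad
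A_s(t)=\frac{\epsilon M}{4N}\sum_{\text{triples}}e^{\mathrm i(\nu t+\theta_{(k,s')}+\theta_{(l,s')}-\theta_{(j,s)})}, \tag{10}
$$

where $\dot f_s$ is the sum of the other terms. With $A=\epsilon Mn_0/(4N)$, our initial phases give $A_1(0)=A$ and $A_2(0)=0$.

Suppose that $\Gamma\log N\le c_0$. For these patterns $|b_a|\le\epsilon\le\rho$ at every state. Lemmas 1 and 3 then show that, within any time window of length $T$,

$$
f_s\ \text{changes by at most }C\rho,\qquad \sum_a|\text{change of }\theta_a|\le CN\rho. \tag{11}
$$

Let $A_s^0(t)$ be $A_s(t)$ with all $\theta_a$ frozen at their initial values. Since the triples are disjoint, (11) implies

$$
|A_s(t)-A_s^0(t)|\le C\epsilon M\rho\,(1+t/T). \tag{12}
$$

### C. Frequency pulling on a Golomb ruler

For Theorem 3(1), take $T=1$ and $\epsilon=K\log N/M^2$, where $K$ is a large constant. Here $r\le C$, so $A$ is of order $\epsilon M$ and $\rho\le CA^2/K$. Both $A$ and $\Gamma\log N$ tend to zero, because $M\ge\log^3N$.

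All detunings equal one number $\nu$ with $3/(5L)\le|\nu|\le16$. Thus $A_1^0=Ae^{\mathrm i\nu t}$ and $A_2^0=0$. Divide $[0,400/A^2]$ into periods of length $P=2\pi/|\nu|$. By (11) and (12), on each period there are constants $B_1,B_2$ with

$$A_s(t)=B_se^{\mathrm i\nu t}+O(\rho),\qquad |B_1-A|+|B_2|\le CA/K .$$

The equation $\dot\theta=\operatorname{Im}(Be^{\mathrm i(\nu t-\theta)})$ describes the frequency pulling studied by Adler [9]. Put $\phi(t)=\nu t+\arg B-\theta(t_0)$. Over one period,

$$\theta(t)-\theta(t_0)=-\frac{|B|}{\nu}\big(\cos\phi(t)-\cos\phi(t_0)\big)+O(|B|^2).$$

Inserting this into the equation shows that $\theta$ advances by $P|B|^2/(2\nu)+O(|B|^3)$ per period. By Gronwall's inequality, the perturbations in (10) change this by $O(\rho)$. In each period, $\Delta\vartheta_{i_0}$ therefore advances by

$$\frac{PA^2}{2\nu}\big(1+O(1/K)+O(A)\big).$$

Since $400/(2|\nu|)\ge12.5$, the total exceeds $2\pi$ in absolute value when $K$ and $N$ are large. The pixel makes a full turn and is read wrongly on the way. ∎

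### D. Capture for frequencies of small multiplicity

For Theorem 3(2), choose $\epsilon$ so that $A=10^4$. Then $1\le\epsilon M\le Cr$. Take $T=c/(r^3\log^2N)$ with $c$ small. Lemma 3(a) gives $\Gamma\log N\le c_0$.

For $t\le3/A$, both the change of $f_s$ and the error in (12) are at most

$$C\epsilon M\rho/T\le Cr^6\log^3N/M\le C/\log N .$$

On the same interval, $|A_1^0-A|$ and $|A_2^0|$ are at most $16At\le48$. Hence $\theta_2$ stays within $144/A+o(1)$ of $3\pi/4$. By Gronwall's inequality, $\theta_1$ stays within $144e^3/A+o(1)$ of the solution of $\dot\theta=-A\sin\theta$ with $\theta(0)=3\pi/4$.

At $t=3/A$ that solution satisfies $\tan(\theta/2)=e^{-3}\tan(3\pi/8)$, so $0<\theta<1/4$. The two errors add up to less than $0.4$. Thus $\pi/2<|\Delta\vartheta_{i_0}|<\pi$, and the pixel is read wrongly. ∎

## VI. Discussion

The table collects the bounds for $M$ a power of two dividing $N$, with $\log^{11}N\le M\le N^{1/5}$.

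| Frequencies | Lower bound on $\epsilon_{\max}/\delta$ | Upper bound |
|---|---|---|
| Golomb ruler of length $O(N^2)$ | $c/(M^2\log^2N)$ | $C\log N/M^2$ |
| Random, with high probability | $c/(M\log^2N)$ | $C\log N/M$ |
| Multiplicity $r$ with $r^6\log^4N\le M$ | none claimed | $Cr/M$ |
| Arbitrary | none claimed | $C$ |

The difference between the first two rows has a simple origin. A short ruler places all nearly resonant products on a lattice. Of order $N$ products can then have exactly the same detuning and stay in phase for a long time. Their second-order effect shifts the frequency of one oscillator by about $(\epsilon M)^2/\delta$, while the restoring rate is only $\epsilon$. With random frequencies the products drift out of phase. Some of them are almost exactly resonant, but by (R2) they are too few to matter.

Heger and Krischer argue that frequency shifts caused by the coupling, known as the acceleration effect [10], are equal in the two mirrored networks and therefore cancel. Section V C shows that this does not hold in every state. There the planted terms add up in one network and cancel in the other.

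The designs in [1, 2, 4] need of order $N^2$ frequency slots because a Golomb ruler has at least that length. For MONACO, Theorem 2 shows that the factor $N^2$ in the worst-case coupling limit remains for every choice of frequencies. The network of [3] needs fewer slots, but it uses $N$ modulations and is not described by (1).

Our failures use specially chosen phases, and Theorem 3 also uses specially chosen patterns. They give a wrong readout at some time, and we do not claim that it persists. The constants are not optimized, so the theorems make no numerical prediction for networks as small as those simulated in [4].

## VII. Summary & Outlook

For $M\le N^{1/5}$, the recognition criterion of MONACO holds for the unaveraged equations at explicit coupling scales, under the margins in (4). In the range of the table, the worst-case coupling limit is $\Omega_{\max}/(M^2N^2)$ for short Golomb rulers and $\Omega_{\max}/(MN^2)$ for random frequencies, up to logarithmic factors.

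We have not decided whether a frequency set of large multiplicity can beat the factor $1/M$; for such sets we have only Theorem 2. The logarithmic gaps and the range $M>N^{1/5}$ also remain open. Finally, noise, delays and frequency mismatch within an oscillator pair are absent from (1) and are not treated here.

## Appendix A: Proof of Lemma 1

We use an algebra of absolutely convergent Fourier series, a standard setting for interacting oscillations (see, e.g., [11]). Shift time so that $t_0=0$, which changes only the arguments of the $c_\tau$.

Fix $t_1\in J$. Freeze each function on $[t_1,T]$ at its value at $t_1$, and extend it to an even function of period $2T$. For $f$ with values in $\mathbb C$ or $\mathbb C^{2N}$, and for scalar $g$, put

$$
\|f\|_W=\sum_{n}\max_a|\hat f_a(n)|,\qquad [g]=\sup_{\omega\in\mathbb R,\ 0\le t\le t_1}\Big|\int_0^tg(t')e^{\mathrm i\omega t'}dt'\Big| .
$$

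The norm $\|\cdot\|_W$ is submultiplicative under componentwise products. For scalar $f$ we have $[fg]\le\|f\|_W[g]$.

Suppose all $|\dot f_a|\le5N^3$. By the Bessel and Cauchy–Schwarz inequalities, the modes $|n|>N^{12}$ contribute at most $2N\cdot CTN^3N^{-6}\le C/N$ to $\|f\|_W$. Integration by parts gives $|\hat f_a(n)|\le[\dot f_a]/|n|$ for $n\ne0$. Hence

$$
\|f-f(0)\|_W\le C\log N\,\max_a[\dot f_a]+C/N. \tag{A1}
$$

For $|\nu|\le4N^2$, the $n$th coefficient of the frozen function $e^{\mathrm i\nu t}$ is at most $C\sum_x(1+|n-x|)^{-1}$, where $x$ runs over $0$ and $\pm\nu T/\pi$. With the same tail bound,

$$
\|e^{\mathrm i\nu t}\|_W\le C\log N. \tag{A2}
$$

Since $\sum_\tau|c_\tau|\le N^3$, the frozen functions $z$ are uniformly Lipschitz, and $\|z\|_W$ is continuous in $t_1$. It equals 1 at $t_1=0$. We show that $\|z\|_W\le2$ implies both (7) for $t\le t_1$ and $\|z\|_W\le3/2$. The lemma then follows by continuity.

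Assume $\|z\|_W\le2$. Let $(p_n)$ be the fourfold convolution of the sequence $\max_a|\hat z_a(n)|$. Then $\sum p_n\le16$, and $|\hat Z_\tau(n)|\le p_n$ for every term. Integrating the Fourier series of $Z_\tau$ gives the first bound in (7), also with $\nu_\tau+\omega$ in place of $\nu_\tau$.

Summing over the terms gives $[\dot\theta_a]\le16\Gamma$. The derivative $\dot Z_\tau$ is $\mathrm iZ_\tau$ times a signed sum of four of the $\dot\theta$'s, so $[\dot Z_\tau]\le C\Gamma$. Integration by parts, together with the trivial bound $T$, gives the second bound in (7).

In case (a), (A1) gives $\|\theta-\theta(0)\|_W\le Cc_0+C/N$ directly.

In case (b), put $\ell_a=\sum_{\mathcal L_a}c_\tau e^{\mathrm i\nu_\tau t}Z_\tau/(\mathrm i\nu_\tau)$. By (A2),

$$\|\ell\|_W\le\sum_a\|\ell_a\|_W\le CN\beta\log N .$$

The remainder $v=\theta-\ell$ satisfies

$$
\dot v_a=b_a+\sum_{\mathcal P_a}c_\tau e^{\mathrm i\nu_\tau t}Z_\tau-\sum_{\mathcal L_a}\frac{c_\tau}{\mathrm i\nu_\tau}e^{\mathrm i\nu_\tau t}\dot Z_\tau .
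$$

Thus $|\dot v_a|\le5N^3$ and $[\dot v_a]\le Tb+16\gamma+C\Gamma\beta$. By (A1), again $\|\theta-\theta(0)\|_W\le Cc_0+C/N$.

In both cases $\|z\|_W\le\exp\|\theta-\theta(0)\|_W\le3/2$ if $c_0$ is small. ∎

## Appendix B: Counting for random frequencies

The $\Omega_j$ are independent and uniform on disjoint, equally spaced intervals of length $N/4$. Hence $\sum_j\mathbb P(\Omega_j\in I)\le4|I|/N$ for every interval $I$.

**Proof of (R1).** Fix one of the four forms and a unit interval with integer endpoints. Each index belongs to $O(1)$ pairs $(k,l)$ whose value can lie in this interval. Each such pair lands there with probability at most $4/N$.

Split these pairs into $O(1)$ families of mutually disjoint pairs. Within a family the events are independent, and their expected number is at most 2. So at least $x$ of them occur with probability at most $2^x/x!$. Take $x=\lceil\log N\rceil$ and a union bound over $O(N^2)$ intervals. This proves (R1) with failure probability at most $N^{-2}$.

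**Proof of (R2).** We use the following case of the matrix Bernstein inequality [12, Theorem 1.6]. Let $Y$ be a sum of at most $N$ independent centered matrices of size at most $N\times N$, each of norm at most $R$. Then

$$\mathbb P(\|Y\|\ge x)\le2N\exp\Big(-\frac{x^2/2}{NR^2+Rx/3}\Big).$$

We first decouple the index $j$ from the others in the usual way. Fix $N$ subsets $D\subset\{1,\dots,N\}$ such that every quadruple of distinct indices has $j\in D$ and $i,k,l\notin D$ for at least $N/32$ of them. Independent uniform subsets have this property with positive probability, by Chernoff's bound. At the cost of a factor 32, it suffices to count the quadruples separated in this way by each single $D$.

Fix $D$, the four signs and an interval $I$ of length $\sigma=1/T$. Condition on the frequencies outside $D$, and assume that they satisfy (R1). For $j\in D$ and $k,l\notin D$, let $X^{(j)}_{kl}$ count the $i\notin D$ for which $i,k,l$ are distinct and $\nu_\tau\in I$.

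The matrices $X^{(j)}$ are independent. Their row and column sums are at most $r_0$, so $\|X^{(j)}\|\le r_0$. The entries of $X=\sum_jX^{(j)}$ have mean at most $4\sigma$. Except with probability $N^{-8}$, we therefore have

$$\|X-\mathbb EX\|\le x:=Cr_0\sqrt{N\log N}.$$

Since $M\le N^{1/5}$ and $T=KM\log N$, we have $Mx\le N\sigma$ for large $N$. For any patterns, the matrix $(S_{kl}^2)$ is a sum of $M^2$ matrices $yy^{\mathsf T}$ with $y_k=\xi_k^m\xi_k^{m'}=\pm1$. Hence

$$\sum_{k,l}S_{kl}^2X_{kl}\le4\sigma\cdot2MN^2+M^2Nx\le9MN^2\sigma .$$

For fixed $i\notin D$, the number of terms with $\nu_\tau\in I$ is a sum over $j\in D$ of independent variables in $[0,r_0]$. Its mean is at most $4N\sigma$. The scalar case of the same inequality bounds it by $4N\sigma+x\le5N\sigma$, except with probability $N^{-8}$.

A union bound over $D$, $i$, the signs and a grid of $O(N^3)$ intervals completes the proof. ∎

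## Appendix C: Proof of Lemma 3

For $T\le1$ and all $\omega$,

$$
\sum_{k\ne l}w(\omega\pm\Omega_k\pm\Omega_l)\le Cr\log N, \tag{C1}
$$

$$
\sum_kw(\omega\pm\Omega_k)+\sum_kw(\omega\pm2\Omega_k)\le C\sqrt{rT}. \tag{C2}
$$

The first bound follows by summing over unit intervals. For the second, counting differences shows that an interval of length $V\ge1$ holds at most $C\sqrt{rV}$ frequencies. One then sums over the scales $V=2^p/T$.

Until the last step we take $T=1$, which only increases $w$. A bounded shift of the argument changes $w$ by at most a constant factor.

### 1. Choice of the pixel and the triples

Call $(i,j,k,l)$ *close* if the indices are distinct and $|\Omega_k+\Omega_l-\Omega_j-\Omega_i|\le16$. Fixing any two entries leaves at most $Cr$ close quadruples.

The $\binom N2$ pair sums lie in $\lceil N^2/8\rceil$ intervals of length 16. By Cauchy–Schwarz, at least $(\frac32-o(1))N^2$ ordered couples of different pairs share an interval. At most $CrN$ of these couples have a common index. So there are at least $N^2$ close quadruples. Each $i$ begins at most $CrN$ of them, so at least $cN/r$ indices $i$ begin $N/2$ or more.

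Let $R_i$ be the sum of $w(\nu_\tau)$ over the nonslow terms of pixel $i$ with $k=l$. Using (C1) for $i\ne j$ and (C2) for $i=j$ gives $\sum_iR_i\le CrN\log N$.

Let $R'_i$ be the sum of $w(\pm\Omega_i\pm\Omega_{j'}\pm\Omega_k\pm\Omega_l)$ over all close $(i,j,k,l)$, all $j'$ and all signs. We omit the two choices with $j'=j$ and the signs of $\pm(\Omega_k+\Omega_l-\Omega_j-\Omega_i)$. By closeness, each argument is within 16 of

$$\pm\Omega_j\pm\Omega_{j'}\qquad\text{or}\qquad\pm\Omega_j\pm\Omega_{j'}\pm2\Omega_q,$$

where $q$ is one of $i,k,l$, determined by the signs. In the first case put $q=i$. Given $j$ and $q$, there are at most $Cr$ close quadruples. For $j'\ne j$ we apply (C1). For $j'=j$ the expression contains $2\Omega_j$ or $2\Omega_q$ unless it was omitted, and we apply (C2). This gives $\sum_iR_i'\le Cr^2N\log N$.

Hence some $i_0$ begins at least $N/2$ close quadruples and satisfies

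$$
R_{i_0}+R'_{i_0}\le Cr^3\log N. \tag{C3}
$$

Each other index occurs in at most $Cr$ of these quadruples. A greedy choice therefore gives $cN/r$ disjoint triples.

For Golomb frequencies the detunings are nonzero and take only $O(L)$ values, and we keep the triples with the most frequent value. Finally, we discard fewer than $M$ triples so that $M$ divides $n_0$.

### 2. Choice of the blocks

Distribute the $n_0$ pairs $\{k,l\}$ evenly and uniformly at random over the $M$ blocks. Independently, do the same with the other $N-2n_0$ pixels.

Call an ordered pair $(k,l)$ *tied* if $k=l$ or if it is one of the chosen pairs, and *free* otherwise. There are at most $2N$ tied pairs. A free pair shares a block with probability at most $1/M$.

We claim that for some outcome and all $\omega$,

$$
\sum_{\substack{(k,l)\ \text{free},\\ \text{in one block}}}\ \sum_{j,\ \text{signs}}w(\omega\pm\Omega_j\pm\Omega_k\pm\Omega_l)\le\frac{CrN\log N}{M}. \tag{C4}
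$$

By (C2), the summands in which $j$ cancels $k$ or $l$ contribute at most $C\sqrt r\,N/M$. The others assign to each pair $(k,l)$ a weight that does not depend on the blocks. By (C1) and (C2), these weights have row and column sums at most $Cr\log N$. So their sum within blocks has mean at most $CrN\log N/M$, and exchanging two distributed items changes it by at most $d=Cr\log N$.

We apply the bounded-differences inequality for random permutations [13]. It states that a function of independent uniform permutations of at most $N$ items in total, which changes by at most $d$ under a transposition, exceeds its mean by $x$ with probability at most $\exp(-cx^2/(Nd^2))$.

Take $x=dN/M$ and a union bound over the integers $|\omega|\le4N^2$. Real $\omega$ in this range cost a constant factor. For larger $|\omega|$, each of the at most $8N^3/M$ summands is at most $2/N^2$. This proves (C4).

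### 3. The three bounds

Every nonzero coefficient has $|c_\tau|\le\epsilon M/N$.

For (a), the free pairs contribute $C\rho$ by (C4). The tied pairs contribute $C\epsilon M\sqrt{rT}$ by (C2), applied to the sum over $j$.

For (b), apply (C1) to the sum over $i\ne j$ for each of the $N^2/M$ pairs $(k,l)$ within blocks. For $i=j$ and $k\ne l$, apply (C1) to the sum over $(k,l)$. The remaining terms are counted in $\sum_iR_i$. The total is at most

$$C\,\frac{\epsilon M}{N}\Big(\frac{N^2}{M}+N\Big)r\log N\le CN\rho .$$

For (c), the free pairs again contribute $C\rho$. By (C3), the tied pairs contribute at most $C\epsilon Mr^3\log N/N$. This is at most $C\rho$, because $Mr^2\le N$. ∎
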